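# The Cost of Bounding the Error of a Median Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Call a confidence ball for a regression plane *valid* if it has the stated coverage for every design and all independent errors with median zero. We ask how small its radius can be when it must be computed in polynomial time. Size is measured with \(p=\lfloor n^a\rfloor\) Gaussian carriers, \(1/2<a<1\), and Gaussian scale-mixture errors of tail index \(\nu\in[1,\infty]\), under a mild condition on the mixing law. With unlimited time, a radius of order \((p/n)^{1/2}\) is available for every \(\nu\). We construct a valid polynomial-time ball with radius at most \((p/n)^{(1-1/\nu)/4}n^{o(1)}\). For \(a>(2\nu+1)/(3\nu+1)\) we prove that this exponent is best possible under two hardness hypotheses, one for continuous learning with errors and one for detecting a planted skewed direction. Under these hypotheses Gaussian errors give a fourth-root law when \(a>2/3\). For slash or Cauchy errors and \(a>3/4\) the radius cannot tend to zero, although the fitted plane is consistent. For \(a>4/5\), a low-degree version of this last obstruction is proved without hardness hypotheses.

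**Key Words:** Median regression, Brown–Mood regression, confidence ball, slash distribution, computational lower bound, learning with errors.

## 1. INTRODUCTION AND SUMMARY

With one carrier, a line based on medians is quick to fit, withstands long-tailed errors, and comes with an inexpensive nonparametric confidence statement. Johnstone and Velleman (1983) established these properties for Tukey's resistant line and left the extension to many carriers open. A suitable fit does exist there: the least absolute residual plane is found by linear programming and remains consistent under slash errors. This article concerns the confidence statement. How accurate can we certify such a plane to be, at reasonable cost?

Consider
\[
y_i=x_i'\theta+\varepsilon_i,\qquad P(\varepsilon_i>0)\le\tfrac12,\quad P(\varepsilon_i<0)\le\tfrac12,\qquad i=1,\dots,n, \tag{1.1}
\]
with fixed \(x_i\in\mathbb R^p\) and independent errors whose laws may differ. Fix \(0<\alpha<1/2\). A procedure reports a centre \(\hat\theta\) and a radius \(\rho\in[0,\infty]\). We judge it by three criteria.

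1. *Validity:* \(P(\|\hat\theta-\theta\|\le\rho)\ge1-\alpha\) whenever (1.1) holds.
2. *Cost:* the running time is polynomial.
3. *Size:* \(\rho\) is small in the reference model of §3. That model has \(p=\lfloor n^a\rfloor\) Gaussian carriers and i.i.d. Gaussian scale-mixture errors.

Table 1 summarizes the results, up to factors \(n^{o(1)}\). Its upper bounds are unconditional and hold for \(1/2<a<1\). Optimality in the polynomial-time column assumes Hypotheses L and P of §5.

**Table 1. Radius of a valid ball in the reference model**

| Errors | Unlimited time | Polynomial time | Conditionally optimal for |
|---|---|---|---|
| Gaussian, mixed Gaussian | \((p/n)^{1/2}\) | \((p/n)^{1/4}\) | \(a>2/3\) |
| Student \(t_\nu\), \(\nu\ge1\) | \((p/n)^{1/2}\) | \((p/n)^{(1-1/\nu)/4}\) | \(a>(2\nu+1)/(3\nu+1)\) |
| Slash, Cauchy | \((p/n)^{1/2}\) | constant | \(a>3/4\) |

The tails affect neither the rate of the fit nor the unlimited-time radius, yet they determine the polynomial-time radius. The two bounds share one mechanism. If the true plane lies far from the fit at some design points, about half of those points must have large residuals. Short tails leave little room for such points, and this gives the procedure (§§2, 3). Long tails leave enough room to conceal a second median plane, and this gives the lower bounds (§§4, 5).

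The lower bounds concern a *reported radius*. In the same setting one can write down in polynomial time a valid polytope of diameter \(O_P(\sqrt{p/n})\) (Corollary 3.2). What is costly is to certify that the diameter is small.

### Precedent Literature

Finite-sample inference from residual signs goes back to Brown and Mood (1951) and Daniels (1954). Coudin and Dufour (2009) and Chernozhukov, Hansen and Jansson (2009) give modern versions. These methods describe a region by a membership test. So do the sample-splitting methods of Wasserman, Ramdas and Balakrishnan (2020) and Takatsu and Kuchibhotla (2025), from which we take the idea of comparing a loss with its value at a pilot fit. Xie, Gao and Lafferty (2025) treat one coefficient under i.i.d. contaminated errors.

Statistical limits on confidence balls and on assessing an estimator's accuracy appear in Li (1989), Nickl and van de Geer (2013), and Cai and Guo (2018). The closest computational result is that of Diakonikolas, Gao, Kane and Luo (2026). They prove a statistical-query barrier for confidence sets for a Gaussian mean with an unknown contamination fraction. Validity has a statistical price in their problem, whereas here it costs nothing in rate. To our knowledge, the tail-dependent rates in Table 1 are new.

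Our lower bounds use the hidden-direction distributions of Diakonikolas, Kane and Stewart (2017) and a Hermite calculation of the kind made by Mao and Wein (2021). They also use the continuous learning with errors problem of Bruna et al. (2021). Diakonikolas et al. (2022) earlier turned such samples into hard learning problems by rejection sampling. The covariance correction in Appendix 3 is adapted from Peikert (2010).

Throughout, \(\tau=\sqrt{p/n}\). Constants \(c,C\) may depend on \(a\), \(\alpha\) and the reference error law. "With high probability" means with probability tending to one. Algorithms read real inputs to polynomially many digits, and we suppress the negligible rounding errors in the reductions.

## §2. A POLYNOMIAL-TIME CONFIDENCE BALL

**2.1 The Procedure.** Divide the data into a pilot half and a test half. In this section \(X\) and \(y\) refer to the test half, \(\|X\|\) is the operator norm, and \(R(b)=\sum_i|y_i-x_i'b|\).

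1. Let \(\tilde\theta\) be a least absolute residual fit to the pilot half, and put \(r=y-X\tilde\theta\).
2. Fit the test half by Huber's M-estimator with corner \(\tau\). If \(e_i\) are its residuals, put \(w_i=\max\{-1,\min(1,e_i/\tau)\}\). The estimating equations say that \(X'w=0\).
3. Form an inner group \(I=\{i:|w_i|\le1/2\}\) and outer groups \(O_M=\{i:|r_i|>M\}\), for \(M=1,2,4,\dots,2^J\) and \(J=\lceil\log_2n\rceil\).
4. Define \(z>0\) by \((J+2)e^{-z^2/2}=\alpha\), and compute
\[
G=\sum_i(|r_i|-w_ir_i),
\]
\[
\Lambda_M=\lambda_{\min}\Big(\sum_{i\in I}x_ix_i'\Big)-4\lambda_{\max}\Big(\sum_{i\in O_M}x_ix_i'\Big)-z^2\max_i\|x_i\|^2 .
\]

Report the centre \(\tilde\theta\) and the radius
\[
\tilde\rho=\min_{M:\Lambda_M>0}\left\{2\sqrt{\frac{MG}{\Lambda_M}}+\frac{2zM\|X\|}{\Lambda_M}\right\}, \tag{2.1}
\]
where an empty minimum is \(\infty\). The work consists of one linear program, one convex quadratic program and \(O(\log n)\) eigenvalue computations. No knowledge of the error law is used.

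**2.2 Validity.**

**Theorem 2.1.** *Under (1.1), for every design and every \(n\ge2\), with probability at least \(1-\alpha\) we have both \(\|\theta-\tilde\theta\|\le\tilde\rho\) and*
\[
R(\theta)\le R(\tilde\theta)+z\|X\|\,\|\theta-\tilde\theta\|. \tag{2.2}
\]

*Proof.* Condition on the pilot half. Then \(d=\theta-\tilde\theta\) and \(t=Xd\) are fixed, and \(r=\varepsilon+t\). By randomizing at zero errors, construct independent fair signs \(S_i\) with \(S_i\varepsilon_i=|\varepsilon_i|\).

Put \(T_M=\sum_{|t_i|>M}t_i^2\). By Hoeffding's inequality, the following \(J+2\) inequalities hold together with probability at least \(1-\alpha\):
\[
-S't\le z\|t\|,\qquad \sum_{|t_i|>M}t_i^2\,S_i\,\mathrm{sign}(t_i)\ge-z\sqrt{T_M}\,\max_i|t_i| .
\]
Assume that they hold. Since \(R(\theta)=S'r-S't\), the first gives (2.2).

If \(|t_i|>M\) and \(S_it_i>0\), then \(i\in O_M\). The second inequality therefore gives
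\[
\sum_{O_M}t_i^2\ge\tfrac12T_M-\tfrac12z\sqrt{T_M}\max_i|t_i|\ge\tfrac14T_M-\tfrac14z^2\max_it_i^2 . \tag{2.3}
\]

For any vector \(v\), we have \(\sum_I|v_i|\le2\sum_i(|v_i|-w_iv_i)\). Apply this to \(r\) and to \(\varepsilon\). Using \(w'\varepsilon=w'r\) and (2.2), we obtain
\[
\sum_I|t_i|\le 2G+2\{R(\theta)-w'r\}\le4G+2z\|X\|\|d\|. \tag{2.4}
\]

Finally, \(\sum_It_i^2\le M\sum_I|t_i|+T_M\). Inserting (2.3) and (2.4) yields
\[
\Lambda_M\|d\|^2\le4MG+2zM\|X\|\|d\| .
\]
When \(\Lambda_M>0\), this bounds \(\|d\|\) by the corresponding term of (2.1). ∎

*Remark.* Exact arithmetic is unnecessary. If \(X'w\ne0\), the proof of the radius bound holds with \(z\|X\|+\|X'w\|\) in place of \(z\|X\|\). The groups \(O_M\) may be enlarged, and the other quantities replaced by one-sided bounds.

## §3. ASYMPTOTIC SIZE OF THE BALL

In the *reference model*, \(p=\lfloor n^a\rfloor\) for a fixed \(a\in(1/2,1)\), and the \(x_i\) are i.i.d. \(N(0,I_p)\). The errors are i.i.d. and independent of the carriers. They have the "Gaussian over independent" form \(\varepsilon=\xi/W\), with \(\xi\sim N(0,1)\) independent of \(W>0\). We assume
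\[
Ee^{cW}<\infty\ \text{ for some }c>0,\qquad H(s):=P(|\varepsilon|>s)=O(1/s).
\]
The error density \(f\) is then bounded, continuous, positive, even, and decreasing on \([0,\infty)\). Write \(Q=H^{-1}\).

The errors have *tail index* \(\nu\in[1,\infty)\) if \(H(s)\asymp s^{-\nu}\) for \(s\ge1\). They have index \(\infty\) if \(H\) decays faster than every power, and then \(1/\nu=0\). All the laws in Table 1 are included. The slash has \(W\) uniform on \((0,1)\) and \(\nu=1\).

By (2.2), another valid radius about \(\tilde\theta\) is
\[
\rho^*=\sup\{\|b-\tilde\theta\|:R(b)\le R(\tilde\theta)+z\|X\|\|b-\tilde\theta\|\}.
\]
Finding it is a nonconvex problem.

**Theorem 3.1.** *In the reference model, uniformly in \(\theta\):*

*(i) \(\|\tilde\theta-\theta\|=O_P(\tau)\) and \(\rho^*=O_P(\tau)\).*

*(ii) \(\tilde\rho=O_P\big(\sqrt{\tau Q(c_1\tau)}\big)\) for a constant \(c_1>0\).*

For finite \(\nu\), part (ii) gives \(\tilde\rho=O_P\big((p/n)^{(1-1/\nu)/4}\big)\). For \(\nu=\infty\) it gives \((p/n)^{1/4}n^{o(1)}\). It also shows that \(\tilde\rho\to0\) in probability whenever \(sH(s)\to0\). This is the condition for the average of the errors to obey the weak law of large numbers (Feller 1971, §VII.7).

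**Corollary 3.2.** *Under (1.1), the polyhedron \(\{b:R(b)\le R(\tilde\theta)+z\|X\|\tilde\rho\}\) contains \(\theta\) with probability at least \(1-\alpha\). In the reference model it has diameter \(O_P(\tau)\).*

Both results are proved in Appendix 1.

## §4. CONCEALING A SECOND MEDIAN PLANE

**4.1 A Pairing of Small and Large Errors.** Take an even error density. Let \(A(\cdot)\) be the quantile function of \(|\varepsilon|\), and put \(B(U)=A(1-U)\). Generate an observation as follows.

Draw \(U\) uniformly on \((0,1/2)\), and then a vector \(Z\in\mathbb R^p\) whose law may depend on \(U\). Independently draw a fair sign \(\sigma\) and toss a fair coin. Set
\[
x=\sigma Z,\qquad \varepsilon=\begin{cases}-\sigma A(U)&\text{on heads},\\ \ \ \,\sigma B(U)&\text{on tails},\end{cases}\qquad y=x'\theta+\varepsilon . \tag{4.1}
\]

**Lemma 4.1.** *(i) The error \(\varepsilon\) has the given density. If \(Z\sim N(0,I_p)\) for every \(U\), then \(x\) is standard Gaussian and independent of \(\varepsilon\).*

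*(ii) Suppose \(u\) is a fixed unit vector and*
\[
-A(U)<\Delta\,u'Z<B(U)\quad\text{almost surely.} \tag{4.2}
\]
*Then, given the carriers, an i.i.d. sample from (4.1) satisfies (1.1) both with \(\theta\) and with \(\theta+\Delta u\).*

*Proof.* The magnitude \(|\varepsilon|\) is the quantile function evaluated at a uniform point of \((0,1)\), and the sign of \(\varepsilon\) is fair and independent of it. If \(Z\) is always standard Gaussian, so is \(x\) given \(U\), \(\sigma\) and the coin. This proves (i).

For (ii), condition on \((U,\sigma,Z)\). The residual from \(\theta+\Delta u\) is \(-\sigma(A+\Delta u'Z)\) or \(\sigma(B-\Delta u'Z)\). These values are equally likely and have opposite signs. The same is true of the residual from \(\theta\). ∎

Under (ii), a valid ball contains both planes with probability at least \(1-2\alpha\). Hence
\[
P(\rho\ge\Delta/2)\ge1-2\alpha . \tag{4.3}
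\]

We need \(Z\) to look Gaussian while satisfying (4.2), even when \(A(U)\) is very small. Say that \(Z\) has *hidden coordinate* \(\zeta\) in direction \(u\) if \(Z=\zeta u+(I_p-uu')g\), where \(g\) is standard Gaussian and independent of \(\zeta\). For \(V\ge1\), let \(\mathcal T(V)\) be the law with mass \(1/(1+V^2)\) at \(V\) and the remaining mass at \(-1/V\). It has mean zero and variance one.

With \(\zeta\sim\mathcal T(V)\), condition (4.2) reads \(\Delta/V<A\) and \(\Delta V<B\). So \(\Delta^2\) can be of the order of the smallest product \(AB\). For slash errors \(A\asymp U\) and \(B\asymp1/U\), and this product is bounded below.

**4.2 An Unconditional Result.** We first show that low-degree polynomials cannot detect the second plane. See Kunisky, Wein and Bandeira (2019) for this framework.

**Theorem 4.2.** *Let \(P_0\) be the reference model with \(\theta=0\), \(\nu=1\) and \(a>4/5\). There are constants \(\Delta,\delta>0\) and a mixture \(P_*\) of i.i.d. models with the following properties.*

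*(i) Each component has two median planes at distance \(\Delta\). Thus (4.3) holds under \(P_*\) for every valid ball.*

*(ii) Let \(\Phi\) be a polynomial of degree at most \(n^\delta\) in the carriers, with coefficients that are arbitrary functions of the responses, and with finite variance under \(P_0\). Uniformly over such \(\Phi\),*
\[
(E_*\Phi-E_0\Phi)^2\le o(1)\,\mathrm{Var}_0\Phi .
\]

*Proof.* Since \(f\) is bounded and \(\nu=1\), there is \(c_0>0\) with \(A(U)\ge c_0U\) and \(B(U)\ge c_0/U\). Take \(\Delta=c_0/2\) and \(h=\tau^2n^{-\eta}\), with \(\eta>0\) to be chosen.

Draw \(u\) uniformly on the sphere. In (4.1), give \(Z\) the hidden coordinate \(0\) if \(U<h\), and a hidden coordinate with law \(\mathcal T(1/U)\) otherwise. Then (4.2) holds, which proves (i).

The \(U_i\), the signs and the coins determine the responses, and they have the same law under \(P_0\) and \(P_*\). Condition on them and apply Lemma A.2 with \(D=\lfloor n^\delta\rfloor\) and \(q=D^{3/2}p^{-1/2}\). The lemma applies if \(q/h^2\le1/2\). Now average, using Cauchy–Schwarz and independence across observations. Since \(P(U<h)=2h\) and \(E[U^{-2};U\ge h]\le2/h\), we get
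\[
(E_*\Phi-E_0\Phi)^2\le\big[\exp\{Cn(hq^2+q^3/h)\}-1\big]\mathrm{Var}_0\Phi .
\]
Here
\[
nhq^2=D^3n^{-\eta},\qquad nq^3/h=D^{9/2}n^{2+\eta}p^{-5/2},\qquad q/h^2=D^{3/2}n^{2+2\eta}p^{-5/2}.
\]
Because \(a>4/5\), all three tend to zero when \(\eta\), and then \(\delta\), are small enough. ∎

## §5. LOWER BOUNDS FOR ALL POLYNOMIAL-TIME PROCEDURES

**5.1 Two Hypotheses.** Two sequences of laws are *indistinguishable* if, for every sequence of polynomial-size circuits, the difference between the acceptance probabilities tends to zero.

**Hypothesis L** (continuous learning with errors). Let \(v\) be uniform on the unit sphere of \(\mathbb R^k\). Let \(g_i\sim N(0,I_k)\) and \(e_i\sim N(0,k^{-2})\), all independent, and put
\[
\vartheta_i=\sqrt{8\pi k}\;v'g_i+e_i \pmod{2\pi}.
\]
Polynomially many pairs \((g_i,\vartheta_i)\) are indistinguishable from pairs in which the \(\vartheta_i\) are independent and uniform.

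In the normalization of Bruna et al. (2021), this problem has frequency \(2\sqrt k\) and inverse-polynomial noise. They show that an efficient distinguisher for such parameters yields an efficient quantum algorithm for approximating worst-case lattice problems within polynomial factors.

**Hypothesis P** (planted skewed direction). Fix \(\delta>0\), and let known numbers \(V_i\ge1\) satisfy
\[
\sum_iV_i^2\le p^{3/2-\delta},\qquad\max_iV_i^2\le p^{1/2-\delta}. \tag{5.1}
\]
Let \(u\) be uniform on the unit sphere of \(\mathbb R^p\). Given \(u\), let the \(Z_i\) be independent, with hidden coordinates
\[
\zeta_i=\sqrt{1-p^{-2}}\;T_i+p^{-1}\xi_i,
\]
where \(T_i\sim\mathcal T(V_i)\) and \(\xi_i\sim N(0,1)\) are independent. Then the \(Z_i\) are indistinguishable from independent standard Gaussian vectors.

With equal \(V_i\), this is the problem of recognizing a standardized mixture of two Gaussians with a common covariance. It is a skewed version of the problems studied by Davis, Díaz and Wang (2021) and Mao and Wein (2021). The exact formulation above is ours. Lemma A.2 proves its low-degree analogue up to degree \(p^{\delta/5}\), which is evidence for the hypothesis but not a proof of it. The noise is included because lattice methods solve noiseless versions (Zadik et al. 2022).

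**5.2 The Lower Bound.**

**Theorem 5.1.** *Assume Hypotheses L and P. Consider the reference model with tail index \(\nu\in[1,\infty]\), and draw \(\theta\) independently from \(N(0,I_p)\). For every valid polynomial-time ball and every \(\eta_0>0\),*
\[
\liminf_{n\to\infty}P\Big(\rho\ge n^{-\eta_0}\min\big\{(p/n)^{(1-1/\nu)/4},\ p\,n^{-3/4}\big\}\Big)\ge1-2\alpha . \tag{5.2}
\]
*If \(\nu=1\) and \(a>3/4\), the bound on \(\rho\) may be replaced by a positive constant depending only on the error law.*

The first term in the minimum is the smaller when \(a>(2\nu+1)/(3\nu+1)\), and it then matches Theorem 3.1(ii). For every \(a>1/2\), the minimum exceeds \(\tau\) by a power of \(n\). If the radius is unchanged by adding a plane to the responses, the conclusion holds at each fixed \(\theta\).

The smallest errors are the obstacle to (4.2). The next lemma, proved in Appendix 3, removes them in a way that cannot be detected when \(\theta\) is unknown.

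**Lemma 5.2.** *Assume Hypothesis L and the model of Theorem 5.1. Fix \(0<\eta<1/12\), and put \(k=\lceil n^\eta\rceil\) and \(h=\tau/k\). There are even densities \(f_1=f_{1,n}\) and a constant \(c_0\in(0,1]\), depending only on \(f\), such that:*

*(i) For large \(n\) and \(0<U<1/2\), the quantiles under \(f_1\) satisfy \(A(U)\ge c_0\max(h,U)\) and \(B(U)\ge c_0U^{-1/\nu}\).*

*(ii) Replacing \(f\) by \(f_1\) gives an indistinguishable law for the data.*

*Proof of Theorem 5.1.* Let \(P_0\) be the law of the data in the theorem, and \(P_1\) the law with \(f_1\) in place of \(f\). We construct a third law \(P_2\) that is indistinguishable from \(P_1\) and has two median planes.

**1°. Construction.** Put
\[
\Delta=\min\Big\{\tfrac12c_0h^{(1-1/\nu)/2},\ \frac{p\,n^{-3/4}}k\Big\},\qquad \bar A_i=c_0\max(h,U_i),\qquad V_i=\max(1,2\Delta/\bar A_i).
\]
The second term defining \(\Delta\) equals \(h(p^2/n)^{1/4}\), so \(\Delta\ge ch\).

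Generate the sample by (4.1), using \(f_1\). Call observation \(i\) *planted* if \(\bar A_i<\Delta\log n\). For the planted observations, take the vectors \(Z_i\) of Hypothesis P with parameters \(V_i\). For the others, take standard Gaussian vectors. This defines \(P_2\). If the planted vectors are replaced by Gaussian ones, Lemma 4.1(i) shows that we obtain \(P_1\).

**2°. Indistinguishability.** Since \(E\max(h,U)^{-2}\le4/h\) and \(\Delta\ge ch\),
\[
E\sum_{\text{planted}}V_i^2\le Cn\Big(\Delta\log n+\frac{\Delta^2}h\Big)\le\frac{Cp^{3/2}\log n}k,
\]
\[
\max_iV_i^2\le \frac{C\Delta^2}{h^2}\le C\tau\sqrt p .
\]
By Markov's inequality, (5.1) holds with high probability for some \(\delta>0\).

Suppose a circuit distinguished \(P_1\) from \(P_2\). By averaging, we could fix \(\theta\), the \(U_i\), the signs, the coins and the unplanted vectors so that (5.1) holds and the advantage falls by only \(o(1)\). Building these values into the circuit would contradict Hypothesis P.

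**3°. Two planes.** By Lemma 5.2(i),
\[
\bar A_iB(U_i)\ge c_0^2h^{1-1/\nu}\ge4\Delta^2,\qquad B(U_i)\ge c_0\ge2\Delta .
\]
Therefore \(\Delta/V_i\le\bar A_i/2\) and \(\Delta V_i\le B(U_i)/2\).

With high probability, the noise changes every \(\Delta\zeta_i\) by at most \((\log n)/p=o(h)\). So (4.2) holds for all planted observations. For the others it follows from \(\max_i|u'Z_i|<\log n\), which also holds with high probability.

Reset the hidden coordinate to zero in any observation that violates (4.2). This changes \(P_2\) by \(o(1)\) in total variation. Given \((\theta,u)\), Lemma 4.1(ii) now applies, and (4.3) gives
\[
P_2(\rho\ge\Delta/2)\ge1-2\alpha-o(1).
\]

**4°. Conclusion.** The event \(\{\rho\ge\Delta/2\}\) is decided in polynomial time. By 2° and Lemma 5.2(ii), the same inequality holds under \(P_1\) and \(P_0\). Choosing \(\eta<\eta_0\) gives (5.2). If \(\nu=1\) and \(\eta<a-3/4\), then \(\Delta=c_0/2\) for large \(n\). ∎

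*Remarks.*

1) The result does not depend on requiring coverage of nonunique medians. For either plane, mix each conditional error law with weight \(n^{-2}\) of a Gaussian centred on that plane. The median becomes unique, and the law of the sample moves by at most \(1/n\).

2) The theorem also holds if \(\rho\) bounds the mean absolute error of the fitted values. The two planes differ in that measure by \(\Delta n^{-1}\sum_i|u'Z_i|\). This is at least \(c\Delta\) with high probability, since \(V_i\le4\) whenever \(U_i\ge1/4\).

3) For \(a>6/7\), conclusion (5.2) needs Hypothesis P only with all \(V_i\) equal. Take source vectors with parameter \(V_*=\max\{1,2\Delta/(c_0h)\}\). Form each planted \(Z_i\) by adding \(j_i=\lfloor V_*^2/V_i^2\rfloor\) of them and dividing by \(\sqrt{j_i}\). Before noise, its hidden coordinate lies in \([-1/V_i,\sqrt2N_iV_i]\), where \(N_i\) is binomial with mean at most one. With high probability \(\max_i N_i\le\log n\), so 3° holds for planes at distance \(\Delta/(2\log n)\). At most \(nV_*^2\) source vectors are used. Since \(nV_*^4\le Cn^{3-2a+4\eta}\), condition (5.1) holds for small \(\eta\).

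## §6. REMAINING QUESTIONS

We have not determined the polynomial-time exponent for \(a<(2\nu+1)/(3\nu+1)\). It would also be valuable to derive Hypothesis P from a worst-case assumption, as has been done for Hypothesis L. Finally, the errors in the concealed models depend on the carriers. Our lower bounds therefore do not apply to procedures that need be valid only for identically distributed errors.

## A.1 PROOFS FOR SECTION 3

**Lemma A.1.** *Let \(\ell\) be the absolute value, or the Huber loss with derivative \(\max\{-1,\min(1,s/\tau)\}\). On either half of the sample put*
\[
D(d)=\sum_i\{\ell(\varepsilon_i-x_i'd)-\ell(\varepsilon_i)\}.
\]
*In the reference model, for each fixed \(K\ge1\), \(\sup_{\|d\|\le K\tau}|D(d)|=O_P(p)\). Moreover, for large \(n\), with probability at least \(1-C/K\),*
\[
D(d)\ge c\,nK\tau\|d\|\quad\text{for all }\|d\|\ge K\tau . \tag{A.1}
\]

*Proof.* The function \(s\mapsto E\{\ell(\varepsilon-s)-\ell(\varepsilon)\}\) is even and vanishes at zero. Its second derivative lies between \(2f(|s|+1)\) and \(2f(0)\). Hence
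\[
cn\|d\|^2\le ED(d)\le Cn\|d\|^2\qquad(\|d\|\le1).
\]
The loss is 1-Lipschitz. Symmetrization and contraction (Ledoux and Talagrand 1991, Theorem 4.12) give
\[
E\sup_{\|d\|\le K\tau}|D(d)-ED(d)|\le4K\tau\sqrt{np}=4Kp .
\]
This proves the first claim. On the sphere \(\|d\|=K\tau\) we have \(ED\ge cK^2p\), so Markov's inequality gives (A.1) there. Convexity and \(D(0)=0\) extend it outward. ∎

**Proof of Theorem 3.1(i).** By the lemma, all the least absolute residual and Huber fits are within \(O_P(\tau)\) of \(\theta\). It follows that
\[
R(\tilde\theta)-\min_bR(b)=O_P(p). \tag{A.2}
\]
Let \(b=\theta+d\) belong to the set defining \(\rho^*\). On the event (A.1), either \(\|d\|\le K\tau\) or
\[
cnK\tau\|d\|\le O_P(p)+z\|X\|\{\|d\|+O_P(\tau)\}.
\]
With high probability \(z\|X\|\le2z\sqrt n=o(n\tau)\). Thus \(\|d\|=O_P(\tau)\), uniformly over the set. ∎

**Proof of Theorem 3.1(ii).** We use two standard bounds.

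* An \(m\times p\) standard Gaussian matrix has norm at most \(\sqrt m+\sqrt p+s\), except with probability \(e^{-s^2/2}\) (Davidson and Szarek 2001).
* For \(m\asymp n\) i.i.d. points in \(\mathbb R^{p+1}\), with high probability every Boolean combination \(E\) of four halfspaces contains between \(mP(E)/2-Cp\log n\) and \(2mP(E)+Cp\log n\) points. This is the Vapnik–Chervonenkis relative deviation bound (Boucheron, Bousquet and Lugosi 2005, Theorem 5.1).

Note that \(p\log n=o(n\tau)\).

*The quantity \(G\).* Every slab \(\{|y-x'b|\le\tau\}\) has probability at most \(2f(0)\tau\). So with high probability at most \(Cn\tau\) Huber residuals satisfy \(|e_i|\le\tau\). Since \(w'r=w'e\), (A.2) gives
\[
G=R(\tilde\theta)-\sum_i|e_i|+\sum_i|e_i|(1-|w_i|)\le O_P(p)+Cn\tau^2=O_P(p).
\]

*The inner group.* For \(\|b-\theta\|\le1\) and a unit vector \(v\), consider the set
\[
\{|y-x'b|\le\tau/2,\ |x'v|\ge1/2\}.
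\]
Its probability is at least \(\tau f(3)/2\), because \(P(|x'v|\ge1/2,\ |x'(b-\theta)|\le2)\ge1/2\). With high probability every such set contains at least \(cn\tau\) points. Taking \(b\) to be the Huber fit gives
\[
\lambda_{\min}\Big(\sum_Ix_ix_i'\Big)\ge c_2n\tau .
\]

*The outer group.* Let \(M\) be the least power of two with \(M\ge Q(c_1\tau)+1\). Since \(M=O(1/\tau)\), it belongs to the grid for large \(n\). The two halves are independent, so \(\max_i|x_i'(\tilde\theta-\theta)|=O_P(\tau\sqrt{\log n})=o_P(1)\). Hence, with high probability,
\[
O_M\subset\{i:|\varepsilon_i|>Q(c_1\tau)\}.
\]
The set on the right is independent of the carriers, and with high probability has at most \(2c_1n\tau\) members. Therefore
\[
\lambda_{\max}\Big(\sum_{O_M}x_ix_i'\Big)\le C(c_1n\tau+p).
\]

Also \(z^2\max_i\|x_i\|^2=O_P(z^2p)=o_P(n\tau)\). For \(c_1\) small enough, \(\Lambda_M\ge c_2n\tau/2\) with high probability. Substitution in (2.1) gives
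\[
\tilde\rho=O_P\big(\sqrt{M\tau}+zM/\sqrt p\big).
\]
The ratio of the second term to the first is \(O(z\sqrt n/p)=o(1)\), because \(M=O(1/\tau)\) and \(a>1/2\). ∎

**Proof of Corollary 3.2.** Coverage follows from Theorem 2.1; when \(\tilde\rho=\infty\) the set is all of \(\mathbb R^p\). In the reference model \(\tilde\rho=O_P(1)\), so \(z\|X\|\tilde\rho=o_P(p)\). By (A.2), \(R(b)-R(\theta)\le O_P(p)\) throughout the set. Now apply (A.1). ∎

## A.2 A LOW-DEGREE BOUND

**Lemma A.2.** *Let the \(\zeta_i\) be independent, with mean zero, variance at most one, and \(|\zeta_i|\le V_i\), where \(V_i\ge1\). Put \(\iota_i=1\) if \(\mathrm{Var}\,\zeta_i<1\), and \(\iota_i=0\) otherwise. Under \(P_*\), let the \(Z_i\) have hidden coordinates \(\zeta_i\) in a common uniform direction. Under \(P_0\), let them be independent standard Gaussian vectors. Put \(q=D^{3/2}p^{-1/2}\), and suppose \(q\max_iV_i^2\le1/2\). Then every polynomial \(\Phi\) of degree at most \(D\) satisfies*
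\[
(E_*\Phi-E_0\Phi)^2\le\Big\{\prod_i(1+\iota_iq^2+2q^3V_i^2)-1\Big\}\mathrm{Var}_0\Phi .
\]
*The bound persists if each \(\zeta_i\) is replaced by \(\sqrt{1-s^2}\,\zeta_i+s\xi_i\), with \(0\le s\le1\) and independent standard Gaussian \(\xi_i\).*

*Proof.* Let \(\mathsf h_j\) be the orthonormal Hermite polynomials, and put \(c_{ij}=E\mathsf h_j(\zeta_i)\). For a fixed direction \(u\), the expectation of \(\Phi\) is \(E_0\Phi K_u\), where
\[
K_u=\sum_{j_1+j_2+\cdots\le D}\ \prod_ic_{ij_i}\mathsf h_{j_i}(u'Z_i).
\]
To check this, expand \(\Phi\) in the Hermite basis of a coordinate system whose first axis is \(u\).

Let \(K\) be the average of \(K_u\) over \(u\). Then \(E_0K=1\), and Cauchy–Schwarz gives
\[
(E_*\Phi-E_0\Phi)^2\le(E_0K^2-1)\mathrm{Var}_0\Phi .
\]
For unit vectors \(u,v\), the expectation \(E_0\mathsf h_j(u'Z)\mathsf h_l(v'Z)\) is \((u'v)^j\) if \(j=l\) and zero otherwise. For independent uniform \(u,v\) and \(l\le D\), we have \(0\le E(u'v)^l\le(D/p)^{l/2}\). Consequently
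\[
E_0K^2\le\prod_i\sum_{j=0}^Dc_{ij}^2(D/p)^{j/2}.
\]

Here \(c_{i0}=1\), \(c_{i1}=0\) and \(c_{i2}^2\le\iota_i\). The absolute values of the coefficients of \(\mathsf h_j\) sum to at most \(\sqrt{j!}\). For \(j\ge3\) and \(l\le j\), we have \(E|\zeta_i|^l\le V_i^{j-2}\). So \(c_{ij}^2\le D^jV_i^{2j-4}\), and the terms with \(j\ge3\) total at most
\[
\sum_{j\ge3}q^jV_i^{2j-4}\le2q^3V_i^2 .
\]
Adding the noise multiplies \(c_{ij}\) by \((1-s^2)^{j/2}\), which preserves these bounds. ∎

## A.3 CONCEALING A GAP IN THE ERROR DENSITY

We prove Lemma 5.2. We transform \(n\) pairs from Hypothesis L into a regression sample. Up to \(o(1)\) in total variation, uniform phases will give error density \(f\), and structured phases will give \(f_1\). The transformation may act arbitrarily on events of probability \(o(1)\). Its auxiliary random inputs can be fixed by averaging, so the law of \(W\) need not be efficiently samplable.

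**1°. A Gaussian secret.** Put \(\Gamma^2=8\pi k\). Pad the \(g_i\) to dimension \(p\) with independent Gaussian coordinates, and apply a common uniform rotation. The direction \(v\) is now uniform in \(\mathbb R^p\).

Let \(\varsigma^2=(\Gamma^2-\tfrac12k^{-2})/p\), and draw \(L>0\) with \(L^2\sim\varsigma^2\chi^2_p\). The standard deviation of \(L^2\) is \(O(k/\sqrt p)=o(k^{-2})\), since \(\eta<1/12\). So \(0\le\Gamma^2-L^2\le k^{-2}\) with high probability.

With fresh standard Gaussian vectors \(g_i^*\), set
\[
x_i=(L/\Gamma)g_i+(1-L^2/\Gamma^2)^{1/2}g_i^* .
\]
Given \((v,L)\), the variable \(\Gamma v'g_i-Lv'x_i\) is \(N(0,\Gamma^2-L^2)\) and independent of \(x_i\). Add independent \(N(0,k^{-2}-\Gamma^2+L^2)\) noise to each phase. Up to \(o(1)\) in total variation, the structured case becomes
\[
\vartheta_i=x_i'\gamma+e_i^*\pmod{2\pi},
\]
where \(x_i\sim N(0,I_p)\), \(\gamma=Lv\sim N(0,\varsigma^2I_p)\) and \(e_i^*\sim N(0,2k^{-2})\) are all independent.

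In the uniform case the phases remain uniform. For the analysis of that case, introduce an independent \(\gamma\) with the same law.

**2°. The responses.** Here \(X\) denotes the full \(n\times p\) design. Put \(s^2=1/(2\log^4n)\). With high probability \(\|X\|\le2\sqrt n\), and then \(h^2\varsigma^2\|X\|^2\le C/k\le s^2\) for large \(n\).

Draw i.i.d. copies \(W_i\) of \(W\), and put \(\bar W_i=\min(W_i,\log^2n)\). Then draw
\[
\omega\sim N\big(0,\ \mathrm{diag}(\bar W_i^{-2}-s^2)-h^2\varsigma^2XX'\big).
\]
The covariance is nonnegative definite because \(\bar W_i^{-2}\ge2s^2\).

Let \(\kappa\) be the \(2\pi\)-periodic function equal to \(0\) on \((-\pi/2,\pi/2)\) and to \(2\) on the rest of the period. Let \(\phi_s\) be the \(N(0,s^2)\) density. Independently draw \(y_i^*\) from the density proportional to
\[
\phi_s(y-\omega_i)\,\kappa(y/h-\vartheta_i). \tag{A.3}
\]
The Fourier series of \(\kappa\) shows that (A.3) integrates to \(1+O(e^{-s^2/(2h^2)})=1+o(1/n)\), uniformly in \(\omega_i\) and \(\vartheta_i\). Rejection sampling is therefore efficient, and ignoring the normalizing constants costs \(o(1)\) in total variation.

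**3°. The law of the errors.** Put \(\varepsilon=y^*-hX\gamma\). Condition on \((X,\gamma,\omega)\) and average (A.3) over the phases. The density of \(\varepsilon\) is then
\[
\prod_i\phi_s\big(\varepsilon_i-(\omega-hX\gamma)_i\big)\,\bar\kappa(\varepsilon_i/h).
\]
Here \(\bar\kappa(t)=E\kappa(t-e_1^*)\) in the structured case, and \(\bar\kappa\equiv1\) in the uniform case.

Given \(X\) and the \(\bar W_i\), the vector \(\omega-hX\gamma\) is centred Gaussian with covariance \(\mathrm{diag}(\bar W_i^{-2}-s^2)\). Integrating it out, and then the \(\bar W_i\), gives the density
\[
\prod_i\bar f(\varepsilon_i)\,\bar\kappa(\varepsilon_i/h),
\]
where \(\bar f\) is the density of \(\xi/\bar W_1\). This does not depend on \(X\).

The exponential moment of \(W\) gives \(\|\bar f-f\|_1=o(1/n)\). In the structured case \(\bar\kappa\) is even, is at most 2, has mean one over a period, and is \(O(e^{-ck^2})\) on \([-1,1]\). For that case define
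\[
f_1(t)\ \propto\ f(t)\,\bar\kappa(t/h)\,\mathbf 1\{|t|>h\}.
\]
Its normalizing constant is \(1+o(1/n)\). Up to \(o(1)\) in total variation, the errors are therefore i.i.d. and independent of \(X\), with density \(f_1\) in the structured case and \(f\) in the uniform case.

**4°. An independent coefficient vector.** Draw \(\gamma^*\sim N(0,I_p)\) independently, and output \(X\) and
\[
y=y^*+X\gamma^*=X\theta+\varepsilon,\qquad\theta=\gamma^*+h\gamma .
\]
Given \((X,\gamma,\varepsilon)\), the law of \(\theta\) is within \(h\|\gamma\|=o_P(1)\) of \(N(0,I_p)\) in total variation. The two possible outputs are thus within \(o(1)\) of the two laws in the lemma. Since \(n\) is polynomial in \(k\), Hypothesis L gives part (ii).

**5°. Quantiles.** For large \(n\), \(f_1\le3f\) and \(f_1\) vanishes on \([-h,h]\). Hence
\[
A(U)\ge\max\{h,\ U/(6f(0))\},\qquad B(U)\ge A(1/2)\ge1/(12f(0)).
\]
This proves part (i) when \(\nu=\infty\).

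For finite \(\nu\), compare \(f\) on each period of \(\bar\kappa(\cdot/h)\) with \(f\) on the next period. Since \(f\) is decreasing and \(\bar\kappa\) has mean one,
\[
P_{f_1}(|\varepsilon|>t)\ge\tfrac12H(t+2\pi h)\qquad(t\ge h).
\]
Taking \(t=B(U)\) gives \(U\ge c\{B(U)+1\}^{-\nu}\). Because \(B(U)\) is bounded below, it follows that \(B(U)\ge c_0U^{-1/\nu}\). ∎
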